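\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\head}[1]{\medskip\par\noindent\textbf{#1}\ }
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\mul}[1]{\mu\text{-}\mathsf{#1}}

\begin{document}
\title{The Polytopological Mu-Calculus:\\ completeness and Lyndon interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when completeness of a $\mu$-calculus survives the addition of a second topology. Let $L$ be the $\mu$-logic of a class of Kripke frames or derivative spaces closed under sums and open subspaces. Kozen's axioms, with $L$ for one modality and $\mathsf{S4}$ for another, are complete if and only if $L$ has Lyndon interpolation. Sufficiency holds for the fusion of any finite number of such logics with Lyndon interpolation. Necessity holds whenever the logic of some other component is valid on finite partial orders. Consequently, the natural axiomatization of the $\mu$-calculus with two or more Cantor derivatives is complete for $T_D$ topologies, but incomplete for $T_0$ topologies and for arbitrary topologies.
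\end{abstract}

\section{Introduction}

Kozen \cite{Koz} axiomatized the modal $\mu$-calculus by one fixed point axiom and one induction rule, and Walukiewicz \cite{Wal} proved this system complete for arbitrary Kripke frames. For a restricted class of frames or spaces, the obvious candidate adds the modal axioms of the class. Baltag, Bezhanishvili and Fern\'andez-Duque \cite{BBF} showed that this works for the Cantor derivative on arbitrary, $T_0$ and $T_D$ spaces. They also showed that it works for each of the continuum many canonical cofinal subframe logics over $\mathsf{wK4}$.

Those theorems concern a single weakly transitive modality, for which fixed points reduce to a tangle operator \cite{FP}. Multi-agent applications need one topology for each agent \cite{DF}. This leads to \emph{fusions}, where the alternation hierarchy is strict under mild hypotheses \cite{Pac}. Without fixed points, Kripke completeness always transfers to fusions \cite{KW,FS}.

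Our aim is to find the corresponding transfer theorem for the full $\mu$-calculus. It is governed by \emph{Lyndon interpolation}, that is, interpolation respecting the signs of variables. We work with classes of frames or spaces closed under sums and open subspaces, and prove two results. First, if the $\mu$-logic of every component has Lyndon interpolation, then Kozen's axioms are complete for the fusion. We assume no transitivity, canonicity, local finiteness, finite model property or uniform interpolation. Second, if one component lacks Lyndon interpolation, and the logic of another is valid on finite partial orders, then the axioms are incomplete.

In particular, the completeness theorems of \cite{BBF} for arbitrary spaces and for $T_0$ spaces fail for two topologies. Among the consistent canonical extensions of $\mathsf{S4}$, at most 36 have a $\mu$-calculus that stays complete when an independent topology is added.

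\head{The structure of this paper}
Section II introduces spaces and fusions, and Section III states the main results. Section IV collects the games we need. Section V proves incompleteness and Section VI proves completeness. Section VII derives the topological and relational consequences. Section VIII discusses related work.

\section{Spaces and their fusions}

\begin{definition}
A \emph{space} is a nonempty set $X$ with an operator $d$ on its subsets such that $d(\varnothing)=\varnothing$ and $d(A\cup B)=d(A)\cup d(B)$. A set $O$ is \emph{open} if $O\cap d(X-O)=\varnothing$. A nonempty open set, with the operator $A\mapsto O\cap d(A)$, is an \emph{open subspace}. A \emph{sum} of spaces is their disjoint union, with $d$ computed in each summand.
\end{definition}

Kripke frames are spaces, with $d(A)$ the set of predecessors of points of $A$. So are the derivative spaces of \cite{BBF}, including topological spaces with closure or with Cantor derivative.

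\begin{definition}
A class of spaces is \emph{admissible} if it is nonempty and closed under isomorphisms, sums and open subspaces. The \emph{fusion} $\cC_1\otimes\dots\otimes\cC_n$ consists of all $(X,d_1,\dots,d_n)$ with $(X,d_i)\in\cC_i$ for every $i$.
\end{definition}

The frames of any consistent normal modal logic form an admissible class. So do all topological spaces, all $T_0$ spaces and all $T_D$ spaces, under either reading of $d$.

\section{Mu calculus on fusions: main results}

\head{Syntax and semantics}
Let $\cL$ be the $\mu$-calculus with modalities $\Diamond_i,\Box_i$ for $1\le i\le n$, where $\Diamond_i$ is interpreted by $d_i$. We call the indices $i$ \emph{sorts}. The fragment using only modalities of sort $i$ is $\cL_i$. Formulas are taken in negation normal form, with constants $\top,\bot$. The \emph{literals} of a formula are the literals $p,\neg p$ occurring free in it. It is \emph{positive} in $p$ if $\neg p$ is not among them. In a given model we identify formulas with their truth sets.

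Put $[*]_i\chi:=\nu x.(\chi\wedge\Box_ix)$, with dual $\dia{*}_i$. The set $[*]_i\chi$ is $d_i$-open and contained in $\chi$. Passing to a $d_i$-open subspace does not change the truth of $\cL_i$-formulas at its points. Hence, for $\gamma\in\cL_i$, the following is valid:
\begin{equation}\label{local}
[*]_i\chi\wedge\gamma(z_1,\dots,z_l)\ \to\ \gamma(\chi\wedge z_1,\dots,\chi\wedge z_l).
\end{equation}

Fix admissible classes $\cC_1,\dots,\cC_n$. The \emph{$\mu$-logic} $L_i$ of $\cC_i$ is the set of $\cL_i$-formulas valid on $\cC_i$.

\begin{definition}
The system $L_1\otimes\dots\otimes L_n$ has the following axioms and rules:
\begin{itemize}
\item propositional logic, and distribution and necessitation for each $\Box_i$;
\item all $\cL$-substitution instances of members of $L_1\cup\dots\cup L_n$;
\item \textbf{Fixed Point Axiom}: $\nu x.\theta\to\theta(\nu x.\theta)$;
\item \textbf{Induction Rule}: from $\varphi\to\theta(\varphi)$ infer $\varphi\to\nu x.\theta$.
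\end{itemize}
We write $\vdash$ for derivability. The system is \emph{complete} if it derives every formula valid on $\cC_1\otimes\dots\otimes\cC_n$.
\end{definition}

The system is sound and closed under substitution. As in \cite{BBF}, $\mu\text{-}\Lambda$ denotes Kozen's system extended by a modal logic $\Lambda$. If each $L_i$ equals $\mu\text{-}\Lambda_i$, our system is just Kozen's with the axioms of $\Lambda_i$ for the $i$-th modality.

\begin{definition}
A logic has \emph{Lyndon interpolation} if, whenever it contains $A\to B$, it contains $A\to C$ and $C\to B$ for some $C$ all of whose literals are literals of both $A$ and $B$.
\end{definition}

\begin{thm}[Completeness]\label{complete}
Let $\cC_1,\dots,\cC_n$ be admissible. If every $L_i$ has Lyndon interpolation, then $L_1\otimes\dots\otimes L_n$ is complete.
\end{thm}

\begin{thm}[Incompleteness]\label{incomplete}
Let $\cC_1,\dots,\cC_n$ be admissible, with $n\ge2$. If $L_1$ lacks Lyndon interpolation and $L_2$ is valid on all finite partial orders, then $L_1\otimes\dots\otimes L_n$ is incomplete.
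\end{thm}

\begin{cor}\label{iff}
Let $\cC_1$ be admissible, and let $\cC_2$ be the class of topological closure spaces, of preorders, or of all Kripke frames. Then $L_1\otimes L_2$ is complete if and only if $L_1$ has Lyndon interpolation.
\end{cor}

We use three known results about the $\mu$-calculus over arbitrary Kripke frames. Kozen's system derives every valid formula \cite{Wal}. Every satisfiable formula has a finite model \cite{Koz88}. The set of valid formulas has Lyndon interpolation \cite{DH,AL}. The first result lets us establish derivability by reasoning in Kripke models, whose frames need not belong to the fusion.

\begin{lemma}\label{kripke}
Let $\Theta$ be a finite set of derivable formulas. If $\chi$ holds throughout every Kripke model throughout which $\Theta$ holds, then $\vdash\chi$.
\end{lemma}

\begin{proof}
The formula $\nu x.(\bigwedge\Theta\wedge\bigwedge_i\Box_ix)\to\chi$ is valid on all Kripke frames, by passage to generated submodels. It is therefore derivable. Its antecedent is derivable by the Induction Rule applied to $\top$.
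\end{proof}

\section{Systems and games}

A \emph{system} has a finite set $Q$ of states and, for each $q\in Q$, a \emph{transition} formula $f_q(\bar x)$ positive in $\bar x=(x_q)_{q\in Q}$. Its other free variables are \emph{parameters}. In a model it defines a game. At position $(u,q)$, player $\exists$ chooses sets $\bar X$ with $u\in f_q(\bar X)$, taking the empty set for variables that do not occur. Then $\forall$ chooses $(u',q')$ with $u'\in X_{q'}$. A player who cannot move loses.

A \emph{parity system} also has priorities $\Omega:Q\to\{1,2,\dots\}$, and $\exists$ wins an infinite play if the largest priority seen infinitely often is even. We use the following standard facts \cite{AN,GTW}. They depend only on monotonicity, so they hold on spaces.

\begin{itemize}
\item[(G1)] For any $\omega$-regular winning condition on sequences of states, there are $\mu$-formulas $W_q$ defining in every model the points $u$ with $(u,q)$ winning for $\exists$. We call $(W_q)_q$ the \emph{solution}. It uses no new modalities, and is positive in each parameter in which the transitions are positive. The general case reduces to the parity case by a product with a deterministic parity automaton. Parity games have positional winning strategies.
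\item[(G2)] Any finitely many formulas are equivalent to components of the solution of one \emph{plain} parity system. This means that each transition is a literal in a parameter, $\top$, $\bot$, $x\wedge x'$, $x\vee x'$, $\Diamond_ix$ or $\Box_ix$.
\item[(G3)] The \emph{truncation at $k$} of a parity system replaces $x_q$ by a fresh parameter $v_q$ whenever $\Omega(q)>k$. Let $W^k$ be its solution. Let $W^{k-1}[\bar X]$ result from substituting $X_q$ for $v_q$ when $\Omega(q)=k$. Then $W^0_q$ is equivalent to $f_q(\bar v)$. For $k\ge1$, $W^k$ is the least ($k$ odd) or greatest ($k$ even) fixed point of $\bar X\mapsto W^{k-1}[\bar X]$.
\item[(G4)] Suppose two parity systems have the same states and priorities, and $\vdash f_q\to f'_q$ for all $q$. Then $\vdash W_q\to W'_q$, by the fixed point rules.
\item[(G5)] In a parity game, any set of moves may be made terminal without changing the winning region. Such a move is declared won by $\exists$ exactly when it leads to a winning position.
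\end{itemize}

The next lemma combines several parity games into one. Its hypothesis concerns only definable sets, so we cannot simply run arbitrary winning strategies side by side. The proof follows Zielonka's recursion \cite{Zie}.

\begin{lemma}[Fairness Lemma]\label{fair}
Let $\cP$ be a parity system with transitions $F_a$ and solution $P$, whose largest priority $D$ is even. Consider a second system with transitions $H_c$, each of whose states $c$ carries states $c(1),\dots,c(r)$ of $\cP$, where $r\ge1$. Suppose that, for all $c$,
\[
\vdash\ \bigwedge_jF_{c(j)}(\bar\theta^j)\to H_c\Bigl(\bigl(\textstyle\bigwedge_j\theta^j_{c'(j)}\bigr)_{c'}\Bigr)
\]
whenever the $\bar\theta^j$ are tuples of formulas with $\theta^j_a=P_a$ for $\Omega(a)=D$. Let $\mathrm{Fair}$ be the solution of the second system for the condition that all $r$ projections of the play satisfy the parity condition. Then $\vdash\bigwedge_jP_{c(j)}\to\mathrm{Fair}_c$.
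\end{lemma}

\begin{proof}
For each $j$ choose a level $k_j\le D$ and formulas $\theta^j_a$ for $\Omega(a)>k_j$, with $\theta^j_a=P_a$ if $\Omega(a)=D$. Let $B^j$ be $P^{k_j}$ with these formulas substituted for $\bar v$. Put $\widehat B^j_a:=\theta^j_a$ if $\Omega(a)>k_j$, and $\widehat B^j_a:=B^j_a$ otherwise.

Stop the second game after any move to a position $(u',c')$ with $\Omega(c'(j))>k_j$ for some $j$. Let $\exists$ win the stopped play iff $u'\in\bigcap_j\widehat B^j_{c'(j)}$. Let $\mathrm{Win}$ be the solution of this game. We prove
\[\vdash\textstyle\bigwedge_jB^j_{c(j)}\to\mathrm{Win}_c\]
by induction on $\sum_jk_j$. The case where every $k_j$ is $D$ is the lemma, and the case where every $k_j$ is $0$ is the hypothesis. By Lemma \ref{kripke}, we may argue in a Kripke model of the finitely many instances of the induction hypothesis used below.

\emph{Case 1: some $k_j$ is odd.} Put
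\[
X_a:=B^j_a\wedge\bigwedge_{c\,:\,c(j)=a}\Bigl(\bigwedge_{l\ne j}B^l_{c(l)}\to\mathrm{Win}_c\Bigr).
\]
Lower $k_j$ by one, using $X_a$ at priority $k_j$, and let $B'$ be the tuple that replaces $B^j$. Since $\bar X\subseteq B^j$, we have $B'\subseteq B^j$. From a point of $B'_{c(j)}\cap\bigcap_{l\ne j}B^l_{c(l)}$, let $\exists$ follow the strategy given by the induction hypothesis. If the lowered game never stops, she wins. Suppose it stops at $(u',c')$. If the original game stops too, she wins by the inclusions just noted. Otherwise $\Omega(c'(j))=k_j$ and $u'\in X_{c'(j)}\cap\bigcap_{l\neq j}B^l_{c'(l)}\subseteq\mathrm{Win}_{c'}$. Thus $B'\subseteq\bar X$. By (G3), $B^j\subseteq\bar X$, which gives the claim.

\emph{Case 2: all $k_j$ are even, and some are positive.} Player $\exists$ attends cyclically to the indices $j$ with $k_j>0$. She lowers $k_j$ by one, using $B^j$ at priority $k_j$. This leaves $B^j$ unchanged, so the induction hypothesis gives her a strategy. If the original game stops, she wins. If only the lowered game stops, then projection $j$ has just seen $k_j$, and the point lies in $\bigcap_lB^l_{c'(l)}$. She then passes to the next index. A phase that lasts forever is won. If there are infinitely many phases, each projection sees its largest possible priority, which is even, infinitely often.
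\end{proof}

\section{Incompleteness without interpolation}

We prove Theorem \ref{incomplete}. Choose $A,B\in\cL_1$ such that $A\to\neg B$ belongs to $L_1$ but has no Lyndon interpolant.

\head{The formula}
Let $J$ consist of the free variables of $A$ and $B$ and two further symbols $1,2$. Take fresh variables $r$ and $c_j$ for $j\in J\cup\{\mathsf{cl},\mathsf{sw}\}$. Put $\dia j\chi:=\Diamond_2(c_j\wedge\chi)$ and $[j]\chi:=\Box_2(c_j\to\chi)$. Obtain $A^*,B^*$ from $A,B$ by replacing each literal $p$ by $\dia px$ and each literal $\neg p$ by $[p]y$. Define
\begin{align*}
S^+&:=(A^*\wedge\dia1x)\vee(B^*\wedge\dia2x),& F^+(x,y)&:=\Diamond_1\bigl(r\wedge\dia{\mathsf{cl}}[\mathsf{sw}]S^+\bigr),\\
S^-&:=(A^*\wedge[1]y)\vee(B^*\wedge[2]y),& F^-(x,y)&:=\Box_1\bigl(r\to[\mathsf{cl}]\dia{\mathsf{sw}}S^-\bigr).
\end{align*}
These formulas are positive in $x,y$. Let $\alpha,\beta$ define the simultaneous least fixed point of $(F^+,F^-)$.

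\begin{lemma}\label{valid}
The formula $\neg(\alpha\wedge\beta)$ is valid on $\cC_1\otimes\dots\otimes\cC_n$.
\end{lemma}

\begin{proof}
Suppose $x,y$ are disjoint. Then so are $\dia jx$ and $[j]y$. Under the valuation $p:=\dia px$ we get $A^*\subseteq A$ and $B^*\subseteq B$, so $A^*$ and $B^*$ are disjoint. Hence $S^+,S^-$ are disjoint, and so are $F^+,F^-$. Disjointness is also preserved by unions of increasing chains of pairs. It therefore holds at every stage of the fixed point iteration.
\end{proof}

Suppose that $\neg(\alpha\wedge\beta)$ has a derivation. It uses finitely many axioms $\gamma(\bar\chi)$ with $\gamma\in L_1$, which we call the \emph{used axioms}. We will build a Kripke model that satisfies $\alpha\wedge\beta$ at some point and all axioms of the derivation at every point.

Let $\cA$ be a plain system, with states $Q$, whose solution includes $\alpha$, $\beta$ and all the substituted formulas $\bar\chi$. The \emph{type} of a point $u$ is the set of $q\in Q$ such that $(u,q)$ is winning for $\exists$.

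\head{Two auxiliary models}
Let $\bar a$ be a finite tuple of variables. A \emph{reduct of $\cA$ over $\bar a$} replaces each literal transition by some $b$, each $\Diamond_2x$ by some $x\vee b$, and each $\Box_2x$ by some $x\wedge b$. Here $b$ is a Boolean formula in $\bar a$, chosen separately for each state.

We interpret each sort $i>2$ by the identity relation or the empty relation, and simplify its transitions accordingly. One of these choices validates $L_i$. Indeed, a point at which $\Diamond_i\top$ fails is an open irreflexive singleton. If $\Diamond_i\top\in L_i$, valuations with values $\varnothing$ and $X$ show that the reflexive singleton validates $L_i$.

Up to equivalence there are finitely many reducts, and their solutions lie in $\cL_1$. Let $\Delta(\bar a)$ be the conjunction of all $\gamma(\bar\chi^\circ)$, where $\gamma(\bar\chi)$ is a used axiom and $\bar\chi^\circ$ consists of the corresponding components of the solution of a reduct. Then $\Delta(\bar a)\in L_1$.

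Introduce a variable $a_\ell$ for each literal $\ell$ of $A$, and a variable $b_\ell$ for each literal $\ell$ of $B$. Replacing literals by these variables gives positive formulas $A(\bar a)$ and $B(\bar b)$.

\begin{lemma}
There are finite unimodal Kripke models $D$ and $Z$, each with a distinguished root, such that:
\begin{enumerate}
\item $\Delta(r)$ holds throughout $D$, and its root satisfies $\neg r\wedge\Diamond_1r$;
\item $\Delta(\bar a)\wedge\Delta(\bar b)$ holds throughout $Z$, and its root satisfies $A(\bar a)\wedge B(\bar b)$;
\item for $z\in Z$, the union of $V_1(z):=\{\ell:z\models a_\ell\}$ and $V_2(z):=\{\ell:z\models b_\ell\}$ contains no complementary pair.
\end{enumerate}
\end{lemma}

\begin{proof}
If $D$ does not exist, Kozen's system derives $[*]_1\Delta(r)\to(\Diamond_1r\to r)$. Then $L_1$ contains $\Diamond_1r\leftrightarrow r\wedge\Diamond_1\top$. So every formula is equivalent to a lattice combination of its literals, $\Diamond_1\top$ and $\Box_1\bot$. Propositional Lyndon interpolation, applied for both values of $\Diamond_1\top$, contradicts the choice of $A,B$.

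Let $\mathrm{Con}(\bar a):=\bigwedge_\ell\neg(a_\ell\wedge a_{\neg\ell})$, where missing variables are read as $\bot$. If $Z$ does not exist, the following is valid on all Kripke frames:
\[
A(\bar a)\wedge[*]_1\bigl(\Delta(\bar a)\wedge\mathrm{Con}(\bar a)\bigr)\ \to\
\neg\Bigl(B(\bar b)\wedge[*]_1\bigl(\Delta(\bar b)\wedge\mathrm{Con}(\bar b)\wedge\textstyle\bigwedge_\ell\neg(a_\ell\wedge b_{\neg\ell})\bigr)\Bigr).
\]
The last conjunction ranges over the literals $\ell$ of $A$ such that $\neg\ell$ is a literal of $B$. A Lyndon interpolant contains only the corresponding $a_\ell$, and only positively. Substituting $\ell$ for $a_\ell$ and $b_\ell$ turns it into a Lyndon interpolant for $A\to\neg B$ in $L_1$, a contradiction.
\end{proof}

For each $z\in Z$, choose signs $\epsilon_p(z)\in\{+,-\}$ for all variables $p\in J$, agreeing with the literals in $V_1(z)\cup V_2(z)$.

\head{The model}
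Put $K:=4^{|Q||J|}$. A \emph{value} is a symbol $m^\epsilon$ with $0\le m\le K$ and $\epsilon\in\{+,-\}$. A \emph{switch} is a tuple $(h,m;v_1,v_2)$, where $h\in\{1,2\}$, $m\le K$, and $v_1,v_2$ are values. A \emph{clause} is a set of switches.

We assign a set of clauses to each value. The value $0^+$ has just the empty clause, and $0^-$ has no clauses. For $m<K$, the value $(m+1)^\epsilon$ has the three clauses
\begin{equation}\label{clauses}
\{X_1,X_2\},\qquad\{X_1,N_{++},N_{-+}\},\qquad\{X_2,N_{-+},N_{--}\},
\end{equation}
where
\[
X_1=(1,m;m^\epsilon,K^+),\qquad X_2=(2,m;K^-,m^\epsilon),\qquad N_{\eta\zeta}=(1,K;K^\eta,K^\zeta).
\]
The relation $R_1$ is the disjoint union of the following \emph{blocks}, which we also connect by \emph{pointers}. Variables are false except where stated.
\begin{itemize}
\item For each $j\in J$ and value $v$, take a copy $D(j,v)$ of $D$. It keeps its valuation of $r$, and $c_j$ is true throughout. Its $r$-points point to the roots of the blocks of the clauses of $v$.
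\item For each clause, take a copy of the frame of $D$, with $c_{\mathsf{cl}}$ true throughout. All its points point to the roots of the blocks of its switches.
\item For each switch $(h,m;v_1,v_2)$, take a copy of the frame of $Z$, with $c_{\mathsf{sw}}$ true throughout. Each point $z$ points to the roots of $D(1,v_1)$ and $D(2,v_2)$. For each variable $p\in J$, it also points to the root of $D(p,m^{\epsilon_p(z)})$ if $V_h(z)$ contains $p$ or $\neg p$, and to the root of $D(p,K^{\epsilon_p(z)})$ otherwise.
\end{itemize}
Let $R_2$ be the reflexive transitive closure of the pointers. The roots of the blocks $D(j,v)$ have no outgoing pointers, so $R_2$ is a finite partial order.

\begin{lemma}\label{values}
For all $j$ and $m$, the root of $D(j,m^+)$ satisfies $\alpha$, and the root of $D(j,m^-)$ satisfies $\beta$.
\end{lemma}

\begin{proof}
Evaluate $x,y$ as $\alpha,\beta$, and use induction on $m$. The case $m=0$ is immediate. In the block of $X_1$, the induction hypothesis makes the substitute of every literal in $V_1(z)$ true at $z$. Hence its root satisfies $A^*$. Likewise the root of $X_2$ satisfies $B^*$. If $\epsilon=+$, both roots satisfy $S^+$, and the first clause witnesses $F^+$. If $\epsilon=-$, both satisfy $S^-$. Every clause contains $X_1$ or $X_2$, so $F^-$ holds.
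\end{proof}

Write $v\approx v'$ if the roots of $D(j,v)$ and $D(j,v')$ have the same type for every $j$.

\begin{lemma}\label{same}
$K^+\approx K^-$.
\end{lemma}

\begin{proof}
Apply (G5) to the moves along proper $R_2$-edges. The types in a block are then determined by its frame, its valuation, and the types of the proper $R_2$-successors of its points. Let the \emph{profile} of a switch list the types of all its pointer targets, indexed by $Z\times J$. It follows that the $\approx$-class of a value is determined by the set of sets of profiles given by its clauses. We obtain three facts for $m<K$.
\begin{itemize}
\item[(a)] The classes of $m^+,m^-$ determine those of $(m+1)^+,(m+1)^-$, by a function independent of $m$.
\item[(b)] If $m^+\approx m^-$, then $(m+1)^+\approx(m+1)^-$.
\item[(c)] If $m^+\approx K^+$ and $m^-\approx K^-$, then $(m+1)^+\approx(m+1)^-$.
\end{itemize}
For (c), note that $X_1,X_2$ have the profiles of $N_{++},N_{-+}$ when $\epsilon=+$, and those of $N_{-+},N_{--}$ when $\epsilon=-$. In both cases \eqref{clauses} becomes $\{\{N_{++},N_{-+}\},\{N_{-+},N_{--}\}\}$.

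There are at most $K$ pairs of classes, so two of the levels $0,\dots,K$ have the same pair. By (a), some level $m<K$ has the same pair as level $K$. Now apply (c), and then (b) repeatedly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{incomplete}]
By Lemmas \ref{values} and \ref{same}, the root of $D(1,K^+)$ satisfies $\alpha\wedge\beta$.

Consider the block of a switch $(h,m;v_1,v_2)$. Since $K^+\approx K^-$, the types of the proper $R_2$-successors of $z$ depend only on $V_h(z)$. By (G5), the solution of $\cA$ on this block is the solution of a reduct over $\bar a$ or over $\bar b$, evaluated in $Z$. Since $\Delta(\bar a)\wedge\Delta(\bar b)$ holds throughout $Z$, the used axioms hold throughout the block. The same argument with $\Delta(r)$ covers the other blocks.

All other axioms are valid on the frame, and all rules preserve truth throughout a model. So the derivation would make $\neg(\alpha\wedge\beta)$ true everywhere, a contradiction. By Lemma \ref{valid}, the system is incomplete.
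\end{proof}

\section{Proof of the main Completeness result}

Assume that every $L_i$ has Lyndon interpolation. Fix a consistent formula $\varphi$ and a plain system $\cA$ whose solution $W$ has $W_{q_0}$ equivalent to $\varphi$. Let $Q$ be its set of states. Give a state sort $i$ if its transition is $\Diamond_ix$ or $\Box_ix$, and sort $1$ if its transition has no modality.

\head{Plan of the Proof}
The model of $\varphi$ will be a tree of \emph{components} from the classes $\cC_i$, each attached to its parent at one point. There are two difficulties. First, a play may descend into a component and return through that point, which the language cannot name. We describe such returns by \emph{summaries}, and remove the name of the point by interpolation. Second, several plays may pass through one component, and must all be served by the same space. Interpolation gives formulas that combine the requirements of \emph{disjoint} sets of plays. The Fairness Lemma shows that these combinations suffice.

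\head{Summaries}
The following notions are defined at each level $k$, for the truncation of $\cA$ at $k$. A \emph{summary} is a set $E\subseteq\{1,\dots,k\}\times Q$. A pair $(p,q')\in E$ allows a play to return in state $q'$, having seen $p$ as its largest priority. A \emph{thread} is a triple $s=(m,q,E)$ with $0\le m\le k$, $q\in Q$ and $E$ a summary. It has the sort of $q$. Take a variable $y_s$ for each thread. A tuple indexed by threads is \emph{flat} if it does not depend on $m$, and we then omit $m$.

The \emph{component game} of sort $i$ has positions $(c,m,q)$, where $c$ is a point.
\begin{itemize}
\item If $q$ has sort $i$, the players move to some $(c',q')$ as in the truncated system. The move has priority $p=\Omega(q')$.
\item Otherwise $\exists$ chooses $E$ with $c\in y_{m,q,E}$, and $\forall$ chooses $(p,q')\in E$. The move has priority $p$, and $c'=c$.
\end{itemize}
The next position is $(c',\max(m,p),q')$, and the parity condition applies to the moves. Let $h^i_q(\bar y)\in\cL_i$ define the points $c$ with $(c,0,q)$ winning. It is positive in $\bar y$ and mentions only threads of sorts other than $i$. For flat $\bar y$, the counter $m$ is irrelevant.

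For $q$ of sort $i$ and a fresh variable $e$, put
\[
h_{q,E}(\bar y,e):=e\wedge h^i_q(\bar y'),\qquad
y'_{m,q',E'}:=\begin{cases}y_{m,q',E'}&\text{if }(m,q')\in E,\\ y_{m,q',E'}\wedge\neg e&\text{otherwise.}\end{cases}
\]
Thus $e$ marks the starting point, and any visit to $e$ in a state of another sort must be allowed by $E$. We also write $h_s$ for $h_{q,E}$ when $s=(m,q,E)$.

The \emph{local game}, for flat $\bar y$, uses the second kind of move at every state. It stays at one point. Let $\mathrm{Loc}_q(\bar y)$ be its solution.

\begin{definition}
An \emph{approximation} is a family of formulas $g_{q,E}(\bar y)\in\cL_i$, where $i$ is the sort of $q$, which are positive in $\bar y$, do not contain $e$, and satisfy $h_{q,E}\to g_{q,E}\in L_i$. It is \emph{tight} if each $g_{q,E}$ has $h^i_q$ as a conjunct.
\end{definition}

An approximation defines a parity system $\cB$ on threads: $(m,q,E)$ has transition $g_{q,E}$ and priority $m+2$. Its solution $V$ is flat. Put $G_q:=\mathrm{Loc}_q(V)$.

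\begin{lemma}\label{reroot}
For a tight approximation, $\vdash G_q\leftrightarrow h^i_q(V)$ for all $q$ and $i$.
\end{lemma}

\begin{proof}
From $G_q$, player $\exists$ follows her local strategy until a state $q'$ of sort $i$ appears, if one does. The point then lies in some $V_{q',E}=g_{q',E}(V)\subseteq h^i_{q'}(V)$. So the left-to-right implication is valid on all frames.

For the converse, let $\bar y$ be flat. Put $y^\sharp_{q,E}:=g_{q,E}(\bar y)$ if $q$ has sort $i$, and $y^\sharp_{q,E}:=y_{q,E}$ otherwise. Since $V^\sharp$ is equivalent to $V$, it suffices to show that $h^i_q(\bar y)\to\mathrm{Loc}_q(\bar y^\sharp)$ is valid on $\cC_i$.

Fix a point $u$ and a positional winning strategy in the component game, independent of $m$. For each $q'$ winning at $u$, define $E(q')$ as follows. If $q'$ is not of sort $i$, it is the summary chosen by the strategy. Otherwise it consists of all $(m,q'')$, with $q''$ not of sort $i$, such that the strategy admits a play from $(u,0,q')$ to $(u,m,q'')$. In the latter case $u$ satisfies $h_{q',E(q')}(\bar y,\{u\})$. So $u\in y^\sharp_{q',E(q')}$ in both cases.

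Each $(p,q'')\in E(q')$ comes from a nonempty play of the strategy from $(u,q')$ to $(u,q'')$ with largest priority $p$. Concatenating these plays shows that $q'\mapsto E(q')$ wins the local game.
\end{proof}

\begin{prop}[Summary Lemma]\label{summary}
For every level $k$ and every approximation at that level, $\vdash W^k_q\to G_q$.
\end{prop}

\begin{proof}
We use induction on $k$. At level $0$, $h_{q,\varnothing}(\bar y,\top)$ is equivalent to $W^0_q$. Hence $W^0_q$ provably implies $V_{q,\varnothing}$, which implies $G_q$.

Let $k\ge1$. We may assume that $g$ is tight, since adding the conjuncts only decreases $G$. Objects of level $k-1$ carry a superscript $-$.

\emph{Step 1: choosing $g^-$.} Take fresh variables $t_q$, and a fresh flat tuple $\bar z$ of level $k$. For $D\subseteq Q$, let $[t=D]$ say that exactly the $t_q$ with $q\in D$ are true. Write $t(c)$ for the set $D$ with $c\in[t=D]$. Every summary of level $k$ is uniquely of the form $E+D:=E\cup(\{k\}\times D)$ with $E$ of level $k-1$. For $\bar y$ of level $k-1$, define
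\begin{gather*}
y^+_{m,q,E+D}:=y_{m,q,E}\wedge[t=D]\quad(m<k),\qquad y^+_{k,q,F}:=z_{q,F},\\
g'_{q,E}(\bar y):=\bigvee_D\bigl([t=D]\wedge g_{q,E+D}(\bar y^+)\bigr),\\
\sigma_i:=[*]_i\Bigl(\bigwedge_{\Omega(q)=k}(v_q\to t_q)\wedge\bigwedge_{q,F}(z_{q,F}\to t_q)\wedge\bigwedge_q\bigl(t_q\to h^i_q(\bar z)\bigr)\Bigr).
\end{gather*}
We claim that, for $q$ of sort $i$,
\begin{equation}\label{lift}
h^-_{q,E}(\bar y,e)\to\bigl(\sigma_i\to g'_{q,E}(\bar y)\bigr)\ \in L_i.
\end{equation}
Suppose both premises hold at $u$, and put $D=t(u)$. Pass to the open subspace defined by $\sigma_i$. It suffices to verify $h_{q,E+D}(\bar y^+,e\wedge[t=D])$ at $u$.

While the counter is below $k$, player $\exists$ follows her strategy for $h^-_{q,E}$. She offers $v_{q'}$ for the states $q'$ of priority $k$, and replaces a summary $E'$ chosen at $c$ by $E'+t(c)$. If the counter reaches $k$, it does so at some $(c,q')$ with $c\in t_{q'}\subseteq h^i_{q'}(\bar z)$. She then follows a winning strategy for $h^i_{q'}(\bar z)$. Its moves remain legal: if it chooses a summary at $(c',q'')$ with $c'\in[t=D]$, then $c'\in t_{q''}$, so $(k,q'')\in E+D$. This proves \eqref{lift}.

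Let $g^-_{q,E}$ be a Lyndon interpolant for \eqref{lift}, conjoined with $(h^-)^i_q$. This is a tight approximation of level $k-1$, and it contains neither $\bar t$ nor $\bar z$. Let $V'$ be the solution obtained from $\cB^-$ by using the transitions $\sigma_i\to g'_{q,E}$. By (G4), $\vdash V^-\to V'$, componentwise.

\emph{Step 2: fixing the parameters.} We substitute $X_q$ for the $v_q$ of priority $k$, $T$ for $\bar t$, and $Z$ for $\bar z$, as follows:
\begin{align*}
k\text{ odd}:&\quad \bar X:=G,\quad T:=G,\quad Z_{q,F}:=V_{q,F}\wedge T_q;\\
k\text{ even}:&\quad \bar X:=W^k,\quad T:=G^-[\bar X],\quad Z_{q,E+D}:=V^-_{q,E}[\bar X]\wedge[T=D]\wedge T_q.
\end{align*}
From now on this substitution is understood. By Lemma \ref{kripke}, we may work in a Kripke model of $V^-\to V'$, of the induction hypothesis for $g^-$, and of Lemma \ref{reroot} for $g$ and $g^-$.

Each $\sigma_i$ holds throughout this model. For odd $k$, $T$ is the winning region $h^i(V)$. Winning strategies stay inside it, so $T\subseteq h^i(Z)$. For even $k$, we have $\bar X=W^{k-1}[\bar X]\subseteq T=(h^-)^i(V^-)$. Player $\exists$ wins the game for $h^i(Z)$ from $T$ by following the strategy of level $k-1$, modified as in Step 1. Each move of priority $k$ leads into $T$, and she restarts there. Infinitely many restarts give a win, since $k$ is even.

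\emph{Step 3: $V'_{q,E}\cap[T=D]\subseteq V_{q,E+D}$.} When the strategy for $V'$ plays $\bar Y$, let $\exists$ play $\bar Y^+$ in $\cB$. This is legal by the definition of $g'$. The two plays correspond until $\forall$ chooses a thread $(k,q',F)$ and a point $c\in Z_{q',F}$. For odd $k$, this position is winning. For even $k$, we have $F=E'+T(c)$ with $c\in V^-_{q',E'}\subseteq V'_{q',E'}$, so she restarts. Again infinitely many restarts give a win.

\emph{Step 4: $G^-\subseteq G$.} In the local game at $u$, she replaces each summary $E$ by $E+T(u)$, which is legal by Step 3. A move of priority $k$ leads into $T$. For odd $k$ this is a winning position, and for even $k$ she restarts.

Thus $W^{k-1}[\bar X]\subseteq G^-\subseteq G$. For even $k$, the left side is $W^k$. For odd $k$, this says that $G$ is a prefixed point, so $W^k\subseteq G$ by (G3).
\end{proof}

\head{Combining threads}
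From now on, threads are those of the top level, where the truncation is $\cA$ itself. Let $\Sigma$ be the set of threads. For $S\subseteq\Sigma$, let $S^i$ be its part of sort $i$.

Fix $i$ and $S\subseteq\Sigma^i$. A \emph{label} for $S$ is a relation $R\subseteq S\times(\Sigma-\Sigma^i)$. Its restriction to $O\subseteq S$ is $R|O$. Take a variable $w_R$ for each label, and separate copies $\bar y^s,e^s$ of $\bar y,e$ for each $s\in S$. A point \emph{has label $R$} if it satisfies $y^s_{s'}$ exactly when $(s,s')\in R$. Let $\mathrm{lab}_R$ express this, and put
\[
\varepsilon^i_S(\bar w):=\bigwedge_{s\in S}h_s(\bar y^s,e^s)\wedge[*]_i\bigwedge_R(\mathrm{lab}_R\to w_R).
\]
A \emph{consequence for $S$} is a formula $\delta\in\cL_i$, positive in $\bar w$, whose other free variables are parameters of $\cA$, and such that $\varepsilon^i_S\to\delta\in L_i$.

For $O\subseteq S$, put $(\bar w|O)_{R'}:=\bigvee\{w_R:R|O=R'\}$. For tuples $\bar w^j$ indexed by the labels for pairwise disjoint sets $O_j$, put $(\bigotimes_j\bar w^j)_R:=\bigwedge_jw^j_{R|O_j}$.

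\begin{lemma}\label{delta}
There are consequences $\delta^i_S$, for $S\subseteq\Sigma^i$, with $\delta^i_\varnothing=[*]_iw_\varnothing$ and the following properties.
\begin{enumerate}
\item Suppose $\delta^i_S(\bar U)$ holds at some point of a Kripke model. Then some space in $\cC_i$ has a valuation and a point satisfying $\bigwedge_{s\in S}h_s(\bar y^s,e^s)$, such that every label $R$ occurring in the space has $U_R\ne\varnothing$.
\item If the sets $O_j\subseteq S_j\subseteq\Sigma^i$ are pairwise disjoint, with union $O$, then
\[
\bigwedge_j\delta^i_{S_j}(\bar w^j)\to\delta^i_O\Bigl(\bigotimes_j(\bar w^j|O_j)\Bigr)\ \in L_i.
\]
Only the $O_j$ are required to be disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose consequences $\gamma_S$ for nonempty $S$, in order of decreasing size.

Call a set $\mathcal R$ of labels \emph{insufficient} if $\bigwedge_{s\in S}h_s(\bar y^s,e^s)$ cannot be satisfied in $\cC_i$ using only labels in $\mathcal R$. Then $\dia{*}_i\bigvee_{R\notin\mathcal R}w_R$ is a consequence for $S$, by closure under open subspaces. Let $\gamma_S$ be the conjunction of these formulas and of the finitely many consequences requested for $S$ by larger sets.

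Now consider each partition of $S$ into at least two nonempty sets $O_j$. We have
\[
\bigwedge_j\varepsilon^i_{O_j}(\bar w^j)\to\gamma_S\Bigl(\bigotimes_j\bar w^j\Bigr)\ \in L_i.
\]
Replace the premises one at a time by Lyndon interpolants, moving the other premises to the right each time. The variables $\bar y^s,e^s$ with $s\in O_j$ occur only in the $j$-th premise, which is positive in $\bar w^j$. So the $j$-th interpolant is a consequence for $O_j$, and we request it for $O_j$. At the end, every partition into nonempty sets satisfies
\begin{equation}\label{merge}
\bigwedge_j\gamma_{O_j}(\bar w^j)\to\gamma_S\Bigl(\bigotimes_j\bar w^j\Bigr)\ \in L_i.
\end{equation}
Put $\gamma_\varnothing:=[*]_iw_\varnothing$. By \eqref{local}, \eqref{merge} also holds when some parts are empty.

Define $\delta^i_S(\bar w):=\bigwedge_{O\subseteq S}\gamma_O(\bar w|O)$. This is a consequence for $S$, because $\varepsilon^i_S(\bar w)$ implies $\varepsilon^i_O(\bar w|O)$. Its conjunct $\gamma_S$ gives (1). For (2), let $O'\subseteq O$. By distributivity,
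\[
\Bigl(\bigotimes_j(\bar w^j|O_j)\Bigr)\Big|O'=\bigotimes_j\bigl(\bar w^j|(O_j\cap O')\bigr).
\]
So the conjunct for $O'$ follows from \eqref{merge} for the parts $O_j\cap O'$.
\end{proof}

We now fix the approximation
\[
g_{q,E}(\bar y):=\bigwedge_m\delta^i_{\{(m,q,E)\}}\Bigl(\bigl(\textstyle\bigwedge_{s'\in\mathrm{ran}R}y_{s'}\bigr)_R\Bigr),
\]
where $i$ is the sort of $q$. It is an approximation, as one sees by taking $\bar y^s=\bar y$ and $e^s=e$ in $\varepsilon^i_{\{s\}}$. Let $\cB$, $V$ and $G$ be the associated objects. Until the end of the next proof, priorities and truncations refer to $\cB$.

\head{The tableau game}
The tableau game of level $k$ has positions $(u,S)$ with $S\subseteq\Sigma$. Put $\mathrm{stop}_R:=\bigwedge\{v_s:s\in\mathrm{ran}R,\ \Omega(s)>k\}$. The transition at $S$ is
\[
\bigwedge_i\delta^i_{S^i}\bigl((\mathrm{stop}_R\wedge x_{i,R})_R\bigr),
\]
and the choice of $x_{i,R}$ leads to the set $\{s\in\mathrm{ran}R:\Omega(s)\le k\}$. A \emph{trace} of a play is a sequence of threads, one from each successive set, related by the successive labels. Player $\exists$ wins an infinite play if every infinite trace satisfies the parity condition. This condition is $\omega$-regular, and it makes no difference whether traces must start at the first position. Let $Y^k_S$ be the solution. Note that $Y^k_\varnothing$ is valid.

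\begin{prop}[Tableau Lemma]\label{tableau}
For all $k$ and $S$, $\ \vdash\bigwedge_{s\in S}V^k_s\to Y^k_S$.
\end{prop}

\begin{proof}
We use induction on $k$. For $k=0$, apply Lemma \ref{delta}(2) to singletons.

Let $k\ge1$, and let $\cG$ be the game of level $k$. Put $X_s:=Y^k_{\{s\}}$ if $k$ is odd, and $X_s:=V^k_s$ if $k$ is even. Let $\cG^-$ be the game of level $k-1$ with $\bar X$ substituted at priority $k$, and let $Y^-$ be its solution. Let $\cG^*$ be $\cG$ for odd $k$ and $\cG^-$ for even $k$, with solution $Y^*$. Then $\vdash X_s\to Y^*_{\{s\}}$. For even $k$ this follows from (G3) and the induction hypothesis.

\smallskip
\emph{Claim:} $\vdash Y^-_S\to Y^k_S$.
\smallskip

We may assume $S\neq\varnothing$. Player $\exists$ maintains an ordered list of \emph{layers}. Layer $j$ is a play of $\cG$ or $\cG^-$, with current set $S_j$, and it \emph{owns} a nonempty set $O_j\subseteq S_j$. The owned sets partition the current set of the main play. Initially there is one layer, in $\cG^-$, which owns $S$.

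Suppose the layers move with the same sort $i$ and labels $R_j$, reaching sets $S'_j$. The main play then moves with label $R=\bigcup_jR_j|O^i_j$. Each thread $s'$ of its new set is given to the first layer $j$ with $s'\in S'_j\cap\mathrm{ran}(R_j|O^i_j)$. If there is no such layer, then $s'$ has priority $k$ and comes from a $\cG^-$-layer. The stop condition of that layer guarantees $X_{s'}$. In this case we create a $\cG^*$-layer, starting at $\{s'\}$ and owning $s'$. Layers that own nothing are discarded. Created layers are listed in order of creation, and the initial layer is always last.

We apply Lemma \ref{fair}. Let $\cP$ be the disjoint union of the parity systems for $\cG$ and $\cG^-$ given by (G1). Add a copy of each starting state, and an idle state with transition $\top$. Give the added states a new largest even priority. No transition mentions them.

There are at most $r=|\Sigma|$ layers at any time, and we keep them in $r$ slots. A \emph{configuration} $c$ records the $\cP$-state in each slot, the owned sets, the order of the layers, and the last label of the main play. A layer starts in a copied state and keeps its slot until discarded. Unused slots are idle. If $O$ is the union of the owned sets of $c$, put
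\[
H_c(\bar z):=\bigwedge_i\delta^i_{O^i}\Bigl(\bigl(\mathrm{stop}_R\wedge\textstyle\bigvee\{z_{c'}:c'\text{ is an update of }c\text{ with sort }i\text{ and label }R\}\bigr)_R\Bigr).
\]
Lemma \ref{delta}(2) gives the hypothesis of Lemma \ref{fair}. Indeed, a point in the $R$-th argument of the combined formula lies in the $R_j$-th argument for each layer $j$, for some labels $R_j$ inducing $R$. It thus satisfies $\mathrm{stop}_R$ and the formulas required by the continuing layers. For each new layer it satisfies $X_{s'}$, and hence $Y^*_{\{s'\}}$, which is the solution of $\cP$ at the copied starting state.

So $Y^-_S$ provably implies $\mathrm{Fair}_c$ for the initial configuration $c$. A strategy witnessing $\mathrm{Fair}_c$ yields a strategy in $\cG$ under which every layer that lives forever has only winning traces.

Consider an infinite trace of the main play. At each step its owner stays the same or moves earlier in the list, except possibly when it passes from a $\cG^-$-layer to a thread of priority $k$. For odd $k$ there is no exception, since the only $\cG^-$-layer is last. For even $k$, infinitely many exceptions make the trace winning. In the remaining cases the owner is eventually constant, because the layers are well-ordered. A tail of the trace is then a trace of that layer, and is winning. This proves the Claim.

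The Claim and the induction hypothesis give $\vdash\bigwedge_{s\in S}V^{k-1}_s[\bar X]\to Y^k_S$. For even $k$, this is the assertion. For odd $k$, taking singletons shows that $\bar X$ is provably a prefixed point. Hence $V^k$ provably implies $V^{k-1}[\bar X]$, and the assertion follows.
\end{proof}

\head{Building the model}
Let $Y$ be the solution of the tableau game of the top level.

\begin{proof}[Proof of Theorem \ref{complete}]
By Lemma \ref{kripke}, $\varphi$ holds at a point $u$ of some Kripke model in which the top-level implications of Propositions \ref{summary} and \ref{tableau} hold everywhere. Then $u\in G_{q_0}$. Fix a positional winning strategy $q\mapsto E(q)$ for the local game at $u$, and put $S_0:=\{(0,q,E(q)):u\in G_q\}$. Then $u\in Y_{S_0}$. Fix a winning tableau strategy from $(u,S_0)$.

We build a model $\mathcal N$ in stages. Each point $c$ is assigned a finite tableau play following this strategy, whose last set is denoted $S_c$. We start with one point, assigned the initial position.

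Suppose $c$ does not yet belong to a component of sort $i$. Apply Lemma \ref{delta}(1) to the strategy's next move for $\delta^i_{S^i_c}$. Attach a fresh copy $C$ of the resulting space, identifying its distinguished point with $c$. We call $c$ the \emph{root} of $C$. If another point $c'\in C$ has label $R$, then $\forall$ can answer the move with $(i,R)$. Assign such an extended play to $c'$, so that $S_{c'}=\mathrm{ran}R$.

After $\omega$ stages, every point lies in exactly one component of each sort. Let $d_i$ be the sum of the components of sort $i$. The resulting structure belongs to $\cC_1\otimes\dots\otimes\cC_n$. The parameters of $\cA$ occur only in transitions of sort $1$, and we evaluate them as in the components of sort $1$. For each component $C$ of sort $i$ with root $c$, and each $s\in S^i_c$, fix a strategy in the component game witnessing $h_s(\bar y^s,e^s)$ at $c$.

We show that $\exists$ wins the game of $\cA$ on $\mathcal N$ from the first point and $q_0$. She keeps a stack of auxiliary plays, each following its fixed strategy. The bottom entry is a play of the local game, regarded as taking place at the first point. Every other entry is a play of the component game for some pair $(C,s)$. The top play is at the current position $(c,q)$ of the real play, with a counter $m$. For the bottom entry we take $m=0$. There are three cases.
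\begin{enumerate}
\item The top entry is for $(C,s)$, and $q$ has the sort of $C$. She makes the move prescribed by its strategy and copies the answer of $\forall$.
\item The top entry is for $(C,s)$, the state $q$ has another sort, and $c$ is the root of $C$. Since $e^s$ holds at $c$ and the strategy has a legal move, $(m,q)$ belongs to the summary of $s$. She removes the entry, and records $(m,q)$ as the answer of $\forall$ in the play below.
\item Otherwise the top strategy chooses a summary $E'$, and $s'=(m,q,E')$ belongs to $S_c$. Let $C'$ be the component with root $c$ and the sort of $q$. She adds an entry for $(C',s')$, starting at $(c,0,q)$.
\end{enumerate}
At most one removal and one addition occur between real moves, and she is never stuck.

In an infinite play, consider the entries that are never removed. If there are finitely many, the highest is an infinite auxiliary play won by $\exists$. Its priorities are the maxima of consecutive finite segments of a tail of the real play. If there are infinitely many, their threads form a trace of a tableau play following the winning strategy. The counters in these threads, after the first, are again maxima of consecutive segments of the real play. In both cases she wins. Hence $\mathcal N$ satisfies $\varphi$.
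\end{proof}

\section{Consequences for topological spaces and canonical logics}

By \cite{BBF}, the $\mu$-logics of the Cantor derivative on arbitrary, $T_0$ and $T_D$ spaces are $\mul{wK4}$, $\mul{wK4T_0}$ and $\mul{K4}$. The $\mu$-logic of topological closure is $\mul{S4}$. Each is also the $\mu$-logic of its Kripke frames, and each is valid on finite partial orders.

\begin{lemma}\label{examples}
The logics $\mul{K4}$ and $\mul{S4}$ have Lyndon interpolation. The logics $\mul{wK4}$ and $\mul{wK4T_0}$ do not.
\end{lemma}

\begin{proof}
Suppose $A\to B$ is valid on transitive frames. Replace its modalities by those of the transitive closure, which are definable by positive fixed point formulas. The result is valid on all frames, so it has a Lyndon interpolant. On transitive frames the replacement changes nothing. For $\mul{S4}$, use the reflexive transitive closure.

Now put $A:=p\wedge\Box\neg p\wedge\Diamond\Diamond p$ and $B:=q\wedge\Box\Box\neg q$. Their conjunction implies $\Diamond\Diamond(p\wedge\neg q)$, and refutes both $p\wedge\neg q$ and $\Diamond(p\wedge\neg q)$. So $A\to\neg B$ is a theorem of $\mathsf{wK4}$. The formula $A$ is satisfiable in a two-point cluster with exactly one reflexive point. The formula $B$ is satisfiable at an irreflexive point strictly below a reflexive point. Both are serial $\mathsf{wK4T_0}$-frames, so all their points are bisimilar when variables are ignored. Hence no formula without free variables is an interpolant.
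\end{proof}

Corollary \ref{iff} now follows from Theorems \ref{complete} and \ref{incomplete}. So does the next result.

\begin{thm}
Let $n\ge2$, and interpret $\Diamond_1,\dots,\Diamond_n$ by the Cantor derivatives of $n$ topologies on one set.
\begin{enumerate}
\item Kozen's system with $\mathsf{K4}$ for each modality is complete for $T_D$ topologies.
\item Kozen's system with $\mathsf{wK4T_0}$ for each modality is incomplete for $T_0$ topologies.
\item Kozen's system with $\mathsf{wK4}$ for each modality is incomplete for arbitrary topologies.
\end{enumerate}
\end{thm}

An explicit underivable validity in (2) and (3) is the formula $\neg(\alpha\wedge\beta)$ of Section V, built from the formulas $A,B$ of Lemma \ref{examples}. It involves no alternation of fixed points.

\begin{cor}
Let $\Lambda$ be a consistent normal modal logic. Consider Kozen's system with $\Lambda$ for one modality and $\mathsf{S4}$ for another.
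\begin{enumerate}
\item If $\Lambda$ is canonical and the system is Kripke complete, then $\Lambda$ has Lyndon interpolation.
\item If $\Lambda$ is locally tabular, the system is Kripke complete iff $\Lambda$ has Lyndon interpolation.
\end{enumerate}
\end{cor}

\begin{proof}
Let $L$ be the $\mu$-logic of the $\Lambda$-frames.

(1) Suppose $A\to B\in\Lambda$ has no modal Lyndon interpolant. Let $\Pi$ be the set of modal formulas built from the literals common to $A$ and $B$. By compactness there are maximal consistent sets $T\ni A$ and $T'\ni\neg B$ with $T\cap\Pi\subseteq T'$. On the canonical frame, the relation $T\cap\Pi\subseteq T'$ satisfies the back and forth conditions, again by compactness. It preserves the common literals, and hence every $\mu$-formula built from them. The canonical frame validates $L$, so $L$ has no interpolant either. By Theorem \ref{incomplete}, even the stronger system $L\otimes\mul{S4}$ is incomplete.

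(2) Local tabularity means that there are finitely many inequivalent formulas in each finite set of variables. So $\Lambda$ has the finite model property, and every fixed point is provably equivalent to a finite iterate. This elimination introduces no new literals. Hence $L=\mu\text{-}\Lambda$, and $L$ has Lyndon interpolation iff $\Lambda$ does. Apply Corollary \ref{iff}.
\end{proof}

Maksimova showed that at most 36 consistent normal extensions of $\mathsf{S4}$ have Craig interpolation, and that $\mathsf{S4.3}$ is not among them \cite{GM,SV}. Thus at most 36 consistent canonical extensions of $\mathsf{S4}$ give a complete system, and $\mathsf{S4.3}$ does not. Extensions of finite depth are locally tabular. For them, (2) reduces the question to the results of Kurahashi \cite{Kur}, who finds Lyndon interpolation in eleven of the eighteen candidates.

\section{Conclusion and comparison with other work}

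For the $\mu$-logic of an admissible class, Lyndon interpolation is exactly the condition under which completeness survives the addition of an independent topological closure operator.

The closest general completeness theorem is due to Enqvist, Seifan and Venema \cite{ESV}. It concerns coalgebraic logics with one-step axioms and assumes a disjunctive basis, which implies uniform interpolation \cite{EV}. Theorem \ref{complete} allows axioms of any modal depth, including axioms with fixed points, and uses only finitely many ordinary interpolants for each formula. Completeness for weaker languages has been obtained by filtration, for transitive closure in \cite{KSZ} and for the continuous fragment in \cite{RV}. Tamura \cite{Tam} treats nominals and the universal modality by a reduction to Walukiewicz's theorem. Our proof also relies on that theorem, and does not reprove it.

Several ingredients adapt earlier ideas. Trees of components are standard for fusions \cite{KW,FS}. Summaries are a version of Vardi's annotations for two-way automata \cite{Var}. The Tableau Lemma follows the outline of the inductions in \cite{Wal,ESV}, with the Fairness Lemma in the role of their thin refutations. The pigeonhole step in Lemma \ref{same} resembles one in Carayol and L\"oding's proof that the binary tree has no definable choice function \cite{CL}.

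Two questions remain open here. One is to find a natural complete axiomatization for two Cantor derivatives on arbitrary spaces. By Theorem \ref{incomplete}, no valid axiom schemes in one modality at a time can suffice. The other is whether Lyndon interpolation for a canonical cofinal subframe logic $\Lambda$ always extends to $\mu\text{-}\Lambda$. A positive answer would make our criterion purely modal for all the logics of \cite{BBF}.

\end{document}
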